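\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3cm]{geometry}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sfA}{\mathsf{A}}
\newcommand{\sfB}{\mathsf{B}}
\newcommand{\sfO}{\mathsf{O}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Wi}{W_{2,\ell^\infty}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title[Limits of the delocalization of bias]{Limits of the delocalization of bias:\\ sharp $W_{2,\ell^\infty}$ bounds in high dimension}
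\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen, Cheng, Niles-Weed and Weare bounded the $\Wi$ bias of unadjusted Hamiltonian Monte Carlo (HMC) and of the BAOAB scheme for strongly log-concave, log-smooth targets with weak or sparse interactions. Their bounds equal $h\sqrt{\log d}$ times powers of the condition number and, in the sparse case, of $\log d$. Under their conditions on the algorithms, we show how far these bounds can be lowered when $d$ is large. For HMC, we construct a product target of condition number two with bias $\Omega(h\sqrt{\log d})$ whenever $\log d\ge Ch^{-1}\log^2(1/h)$. We match this with an upper bound that has a universal constant, up to an additive term independent of $d$. For BAOAB with friction $\gamma$ and sparse interactions, the worst-case bias for large $d$ has order $(h/\gamma+h^2)\sqrt{\log d}$. Finally, no other sampler avoids the factor $\sqrt{\log d}$. At fixed $\Wi$ accuracy, every randomized algorithm needs $\Omega(\sqrt{\log d})$ evaluations of the potential and its derivatives on some product target. Unadjusted HMC with decreasing steps attains this order under weak or sparse interactions, when the minimizer is known and the parameters of the class are fixed.
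\end{abstract}
\maketitle

\section{Introduction}

Let $\pi\propto\exp(-V)$ be a distribution on $\bR^d$. Unadjusted Hamiltonian Monte Carlo (HMC) and underdamped Langevin (UL) approximate $\pi$ by evolving a position $q$ together with a momentum $p$. Both are assembled from the maps
\begin{equation}
\begin{gathered}
\sfA_h(q,p)=(q+hp,\,p),\qquad \sfB_h(q,p)=(q,\,p-h\nabla V(q)),\\
\sfO(q,p)=(q,\,\eta p+\sqrt{1-\eta^2}\,\xi),
\end{gathered}
\end{equation}
where $\xi\sim\cN(0,I)$ is drawn afresh at each use. An iteration of HMC resamples the momentum, which is the map $\sfO$ with $\eta=0$, and then takes $m$ leap-frog steps $\sfB_{h/2}\sfA_h\sfB_{h/2}$. An iteration of UL is the BAOAB step $\sfB_{h/2}\sfA_{h/2}\sfO\sfA_{h/2}\sfB_{h/2}$ with $\eta=e^{-\gamma h}$. The friction $\gamma$ may be infinite, which gives the Leimkuhler--Matthews scheme \cite{LM}. In either case $\pi_h$ denotes the stationary law of the position.

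We choose units in which $\nabla V$ is $1$-Lipschitz. Results for a Lipschitz constant $\beta$ follow on replacing $(h,\gamma)$ by $(h\sqrt\beta,\gamma/\sqrt\beta)$ and dividing distances by $\sqrt\beta$. Throughout, we impose the parameter conditions of \cite{CCNW26}:
\begin{equation}\label{eq:param}
mh=1/\sqrt{20}\quad\text{for HMC},\qquad h\le(1-\eta)/2\quad\text{for UL}.
\end{equation}

\subsection{Motivation}
Chen, Cheng, Niles-Weed and Weare \cite{CCNW24,CCNW26} measure the bias in the metric
\[
\Wi(\mu,\nu)=\inf_{X\sim\mu,\ Y\sim\nu}\big(\bE|X-Y|_{\ell^\infty}^2\big)^{1/2},
\]
which asks for one coupling that is accurate in all coordinates at once. For condition number $\kappa$, Theorems 1.4 and 1.6 of \cite{CCNW26} bound $\Wi(\pi_h,\pi)$ for both samplers by
\begin{equation}\label{eq:old}
O\big(\kappa h\sqrt{\log(2d)}\big)\qquad\text{and}\qquad h\sqrt{\log(2d)}\,\big(O(\kappa\log(2d))\big)^{n/2+1}.
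\end{equation}
The first bound assumes weak interactions. The second assumes sparse interactions on a graph with growth exponent $n$. This mild dependence on $d$ is called delocalization of bias.

There are reasons to expect that \eqref{eq:old} is far from optimal. Both integrators have order two. On Gaussian targets the bias is $O(h^2\sqrt{\log(2d)})$ for HMC and zero for BAOAB, and \cite{CCNW26} attributes the first power of $h$ in \eqref{eq:old} to the absence of bounds on higher derivatives. One might also hope that a better integrator, a randomized one, or a Metropolis correction would reach a given accuracy at a cost independent of $d$. We show that the factor $h\sqrt{\log d}$ is attained, that the other factors can be removed for large $d$, and that no sampler has a cost independent of $d$.

\subsection{Literature review}
The metric $\Wi$ was introduced in \cite{CCNW24} for the overdamped Langevin algorithm. That paper also gives a rotated product measure for which delocalization fails. This example lies outside the weak and sparse classes. Lacker and Zhou \cite{LZ} introduced weak interactions and proved entropy bounds without logarithms for fixed marginals of the overdamped algorithm. Durmus and Eberle \cite{DE} studied the dimension dependence of the bias of unadjusted chains, including HMC. To our knowledge, \eqref{eq:old} is the best previous $\Wi$ bound for HMC and UL on these classes, and no matching lower bound was known.

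The closest lower bounds for specific schemes are those of Chen, Chewi, Lu and Zhang \cite{CCLZ}, in the Euclidean distance $W_2$. They use an oscillatory target to identify the order of Heun's method. They also prove that an underdamped midpoint method is second order in $W_2$ with no assumption on third derivatives. Limited smoothness alone therefore does not explain a first-order bias. Bou-Rabee \cite{BR} obtains mixing time lower bounds for splitting schemes by dilating a potential until the chain follows a deterministic orbit. Our construction also works at a large spatial scale, but the orbit is the most likely history of a rare event in a rapidly mixing chain.

For arbitrary algorithms, Cao, Lu and Wang \cite{CLW} bound the cost of approximating a Langevin path, which does not bound the cost of sampling. Sampling lower bounds in total variation are known in one dimension \cite{CGLLR} and for Gaussians \cite{CDLLN}. For well-conditioned targets, recent work gives $\Omega(\log d)$ queries \cite{OAI} and $\Omega(\log^2d)$ queries \cite{ZS}. Those two bounds concern total variation and allow arbitrary interactions. Ours concerns $\Wi$, holds for product measures, and is attained. Hiding bump functions between query points is a classical device in the complexity of quadrature \cite{Novak}. We credit the other tools where they are used.

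\subsection{Main results}
We use the assumptions of \cite{CCNW26}.

\begin{assumption}\label{as:convex}
$V\in C^2(\bR^d)$ and $\alpha I\preceq\nabla^2V\preceq I$, where $\alpha=1/\kappa>0$.
\end{assumption}

\begin{assumption}[weak interactions]\label{as:weak}
For some $\chi\le1/20$, we have $\sum_{j\ne i}|\partial_{ij}V(x)|\le\chi\alpha$ for all $i$ and $x$.
\end{assumption}

\begin{assumption}[sparse interactions]\label{as:sparse}
There is a graph on $\{1,\dots,d\}$ such that $\partial_{ij}V\equiv0$ when $\dist(i,j)>1$, and every ball of radius $k\geq0$ has at most $C_0(k+1)^n$ vertices. Here $C_0\ge1$ and $n>0$.
\end{assumption}

The graph in Assumption~\ref{as:sparse} corresponds to the square of the graph in \cite{CCNW26}, so $n$ has the same meaning. Our lower bounds use only the class $\cP_d$ of product potentials
\[
V(x)=\sum_{i=1}^dv_i(x^{(i)}),\qquad v_i\in C^\infty(\bR),\quad v_i(0)=v_i'(0)=0,\quad \tfrac12\le v_i''\le1 .
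\]
These satisfy all three assumptions for every $\kappa\ge2$ and every choice of $\chi,C_0,n$. The size of the bias is governed by
\begin{equation}\label{eq:delta}
\delta=h\quad\text{for HMC},\qquad \delta=\frac{h^2}{1-\eta}\asymp\frac h\gamma+h^2\quad\text{for UL}.
\end{equation}
By \eqref{eq:param}, $h^2\le\delta\le\min\{h,1/4\}$. Below, $c$ and $C$ are positive universal constants.

\begin{theorem}[lower bound on the bias]\label{thm:lower}
Consider HMC or UL under \eqref{eq:param}, and suppose $\log d\ge C\delta^{-3/2}$. For HMC it suffices that $\log d\ge Ch^{-1}\log^2(1/h)$. Then there is a potential $V(x)=\sum_iv(x^{(i)})$ in $\cP_d$, depending on $d$ and the sampler's parameters, such that
\[
\Wi(\pi_h,\pi)\ge c\,\delta\sqrt{\log d}.
\]
Moreover, $\sup|v^{(k)}|\le C_k(\delta\sqrt{\log d})^{2-k}$ for each $k\ge3$, where $C_k$ depends only on $k$.
\end{theorem}

Thus the first bound in \eqref{eq:old} is sharp in $h$ and $d$ in this range, for HMC and for UL with bounded friction. More smoothness does not restore the Gaussian rate $h^2\sqrt{\log d}$. Indeed, when $h\asymp(\log d)^{-1/2}$, the bias of HMC in our example is at least a constant, while each derivative of $v''$ is bounded uniformly in $d$. The theorem also limits any trade between $h$ and $\log d$. Taking $\log d\asymp h^{-1}\log^2(1/h)$ shows that a bound $Ch^r(\log(2d))^s$ for HMC on $\cP_d$ requires $s\ge r-\frac12$.

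The remaining factors in \eqref{eq:old} need not multiply $\sqrt{\log d}$.

\begin{theorem}[upper bounds on the bias]\label{thm:upper}
Consider HMC or UL under \eqref{eq:param} and Assumption~\ref{as:convex}. Under Assumption~\ref{as:weak},
\[
\Wi(\pi_h,\pi)\le C(\delta+\chi h)\sqrt{\log(2d)}+Ch\sqrt\kappa .
\]
Under Assumption~\ref{as:sparse}, with $C'$ depending only on $C_0$ and $n$,
\[
\Wi(\pi_h,\pi)\le C\delta\sqrt{\log(2d)}+C'h\,\kappa^{(n+2)/4}.
\]
\end{theorem}

The two theorems immediately give the following.

\begin{corollary}[worst-case bias]\label{cor:sharp}
Fix $\kappa\ge2$, $C_0$, $n$, and HMC or UL parameters satisfying \eqref{eq:param}. For all sufficiently large $d$, the supremum of $\Wi(\pi_h,\pi)$ under Assumptions~\ref{as:convex} and~\ref{as:sparse} lies between $c\delta\sqrt{\log d}$ and $C\delta\sqrt{\log d}$. For HMC, the same holds under Assumptions~\ref{as:convex} and~\ref{as:weak}.
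\end{corollary}

We next allow any sampler. An \emph{$N$-query algorithm} uses private randomness to choose at most $N$ points of $\bR^d$ adaptively, receives information about $V$ at each, and outputs a point. Its computation is unrestricted. We write $\mu_V$ for the law of its output.

\begin{theorem}[query complexity]\label{thm:query}\leavevmode
\begin{enumerate}
\item[(a)] Let $1\le N\le c\sqrt{\log d}$. For every $N$-query algorithm, even one whose queries return $V$ and all its derivatives, there is $V\in\cP_d$ with
\[
\Wi(\mu_V,\pi)\ge c\sqrt{\log d}\,/N .
\]
\item[(b)] Let $\nabla V(0)=0$, and let Assumption~\ref{as:convex} and one of Assumptions~\ref{as:weak} and~\ref{as:sparse} hold. For every $N\ge1$, unadjusted HMC started at $0$, with a nonincreasing step size schedule depending only on $\kappa$, achieves
\[
\Wi(\mu_V,\pi)\le C''\sqrt{\log(2d)}\,/N
\]
with at most $N$ gradient queries. Here $C''$ depends only on $\kappa,C_0,n$.
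\item[(c)] If $N\ge C\sqrt{\log(2d)}$, some algorithm with $N$ gradient queries satisfies $\Wi(\mu_V,\pi)\le Ce^{-cN}$ for all $V\in\cP_d$.
\end{enumerate}
\end{theorem}

At fixed accuracy and fixed $\kappa\ge2,C_0,n$, with the minimizer known, the query complexity of both classes is therefore $\Theta(\sqrt{\log d})$, and unadjusted HMC is optimal. Part (c) shows that the restriction on $N$ in part (a) is necessary. It also shows why Theorem~\ref{thm:lower} needs its own proof: HMC stays first order at step sizes for which another algorithm of similar cost is exponentially accurate.

\subsection{Organization of this paper}
Section~\ref{sec:sketch} outlines the arguments. Section~\ref{sec:family} constructs the hard potentials, and Section~\ref{sec:energy} gives a stability inequality common to both samplers. Section~\ref{sec:error} states the estimates that lead to the bias bounds, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

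\subsection{Notation}
We write $x^{(i)}$ for a coordinate, and $|\cdot|$ for the Euclidean norm and its operator norm. The constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

\section{Sketch of Techniques}\label{sec:sketch}

\subsection{Lower bound on the bias}
The largest coordinate is a $1$-Lipschitz function for the $\ell^\infty$ norm. For a product measure, $\Wi$ therefore detects errors in the one-dimensional tail at a height $R\asymp\sqrt{\log d}$. Run the sampler on a Gaussian and condition it to be at $R$. Its expected history visits $(R/2,3R/4]$ at only $O(1/\delta)$ points. Between those points we add bumps to the force, of width and height comparable to $\delta R$. They raise the potential at $R$ by about $\delta R^2$, which moves the extreme quantile of the target inward by about $\delta R$. The sampler can still reach $R$ by stepping over the bumps. The cost of doing so is a Gaussian small ball probability, whose logarithm is small compared with $\delta R^2$.

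\subsection{Lower bound for all algorithms}
Now each coordinate receives its own random pattern of bumps on $2N$ cells. Under the target, the largest coordinates have few bumps. An algorithm inspects at most half the cells of any coordinate, so the coordinate that it makes largest often has many. Function values leak some further information. We handle this by running the test in many disjoint groups of coordinates.

\subsection{Upper bounds}
As in \cite{CCNW26}, we couple the sampler with a chain that uses the exact Hamiltonian flow. We measure their difference in Euclidean norms localized around each coordinate. These contract at every iteration, which avoids the extra powers of $\log d$. The discretization error enters as a displacement of the point where the force is evaluated, and its size is $h$ times a momentum. We sum these errors over time before taking the maximum over coordinates. The sums concentrate, and this separates $\kappa$ from $\log d$.

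\section{A Family of Potentials with Hidden Bumps}\label{sec:family}

Put $a=3/4$, and let $\Psi(t)$ be the mass that $\cN(0,1/a)$ gives to $[t,\infty)$. Fix a smooth $\psi\ge0$, compactly supported in $(0,1)$, with $|\psi'|\le1/4$ and $\int\psi=1/20$. It exists because the tent of slope $1/4$ has area $1/16$.

Given $R\ge3$ and an integer $M\ge1$, divide $(R/2,3R/4]$ into $M$ half-open \emph{cells} of length $L=R/(4M)$. For $\sigma\in\{0,1\}^M$, define
\begin{equation}\label{eq:family}
v_\sigma(x)=\frac a2x^2+w_\sigma(x),\qquad w_\sigma(0)=0,\qquad w_\sigma'(x)=\sum_{k=1}^M\sigma_kL\,\psi\Big(\frac{x-R/2}L-k+1\Big).
\end{equation}
Then $|w_\sigma''|\le1/4$, so $\frac12\le v_\sigma''\le1$. Also $|v_\sigma^{(k)}|\le C_kL^{2-k}$ for $k\ge3$. Let $\nu_\sigma\propto e^{-v_\sigma}$. We call $\sigma$ \emph{dense} if $\sum_k\sigma_k\ge M/4$, and we set
\begin{equation}\label{eq:eps}
\varepsilon=\frac L{1280}=\frac R{5120M}.
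\end{equation}

\begin{lemma}[tail of the target]\label{lem:tail}
If $\sigma$ is dense, then $\nu_\sigma([R-2\varepsilon,\infty))\le2e^{-2\varepsilon R}\,\Psi(R)$.
\end{lemma}

The proof is in Appendix~\ref{app:lower}.

\section{An Energy Inequality for HMC and UL}\label{sec:energy}

\subsection{Blocks and differences}
We cut each chain into \emph{blocks} at its $\sfO$ steps. A block starts from a state $(x,p)$, has duration $T$, and evaluates the force at \emph{nodes} $x_l$.

For HMC, $T=mh$, and the nodes are the leap-frog positions $x_0=x,x_1,\dots,x_{m-1}$. With the hat functions $\phi_l(t)=(1-|t/h-l|)_+$, we have
\begin{equation}\label{eq:leap}
x_j=x+jhp-h\sum_{l<j}(j-l)\int_0^T\phi_l(t)\nabla V(x_l)\,\rd t,\qquad 0\le j\le m .
\end{equation}
For UL, $T=h$, and a block is $\sfA_{h/2}\sfB_h\sfA_{h/2}$ followed by $\sfO$. Its only node is $x_0=x+hp/2$. In both cases the nodes $x_0$ of successive blocks are the positions that the sampler outputs.

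Differences of trajectories driven by the same noise obey linear relations. Marking the next block by $+$, these are
\begin{align}
\text{HMC:}\quad&z_j=z_0-h\sum_{l<j}(j-l)\int_0^T\phi_l(t)g_{l,t}\,\rd t,\qquad z_0^+=z_m;\label{eq:diffH}\\
\text{UL:}\quad&\Delta_q^+=\Delta_q+h\Delta_p-\int_0^h(h-t)g_{0,t}\,\rd t,\qquad
\Delta_p^+=\eta\Big(\Delta_p-\int_0^hg_{0,t}\,\rd t\Big).\label{eq:diffU}
\end{align}
For UL we put $z_0=\Delta_q+h\Delta_p/2$. For two discrete chains, possibly with different potentials, $z_l$ is the difference of the nodes and $g_{l,t}$ is the difference of the gradients there. The dependence on $t$ is needed in Section~\ref{sec:error-upper}.

Define an energy $\cE$ and a measure $\lambda$ on pairs $(l,t)$, $0\le t\le T$, by
\begin{align*}
\text{HMC:}\quad&\cE=|z_0|^2,&&\lambda(l,\rd t)=h(m-l)\phi_l(t)\,\rd t;\\
\text{UL:}\quad&\cE=|\Delta_q+b\Delta_p|^2+|b\Delta_p|^2,&&\lambda(0,\rd t)=(b-t)\,\rd t .
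\end{align*}
Here $b=h/(1-\eta)\le1/2$. The UL energy is a variant of the norm in \cite{LPW}. The total mass $\Lambda$ of $\lambda$ is $1/40$ for HMC and lies in $[\delta/2,\delta]$ for UL. In both cases each node carries mass at most $\delta$, and $|z_0|^2\le2\cE$.

\begin{proposition}[energy inequality]\label{prop:energy}
Let vectors in a Euclidean space satisfy \eqref{eq:diffH} or \eqref{eq:diffU}, and let $0<\alpha\le1$. Suppose that, on the support of $\lambda$,
\begin{equation}\label{eq:coercive}
\langle z_l,g_{l,t}\rangle\ge\frac\alpha8|z_l|^2+\frac12|g_{l,t}|^2-F_{l,t}.
\end{equation}
Then $\cE^+\le\rho\,\cE+2\int F\,\rd\lambda$, where $\rho=1-\alpha\Lambda/8$.
\end{proposition}

\subsection{Localized norms}
Under sparse interactions, let $D_i$ be the diagonal matrix with entries $e^{-\theta\dist(i,j)}$, where $\theta=\sqrt\alpha/100$. Such weights go back to Combes and Thomas \cite{CT}. Under weak interactions, let $D_i$ be the projection onto coordinate $i$. Put $S=\max_i\tr D_i^2$. Then $S=1$ in the weak case. In the sparse case, summation by parts gives
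\begin{equation}\label{eq:S}
S\le(1-e^{-2\theta})\sum_{k\ge0}C_0(k+1)^ne^{-2\theta k}\le C'\kappa^{n/2}.
\end{equation}
The next lemma supplies \eqref{eq:coercive}.

\begin{lemma}\label{lem:coercive}
Let $H$ be symmetric with $\alpha I\preceq H\preceq I$.
\begin{enumerate}
\item[(a)] If $g=H(z+e)+f$, then $\langle z,g\rangle\ge\frac\alpha2|z|^2+\frac12|g|^2-|e|^2-|f|^2/\alpha$.
\item[(b)] Suppose $H_{jk}=0$ when $\dist(j,k)>1$, and let $D_i$ be the exponential weights. Then $|D_iHz|\le2|D_iz|$ for all $z$. If $g=H(z+e)$, then
\[
\langle D_iz,D_ig\rangle\ge\frac\alpha8|D_iz|^2+\frac12|D_ig|^2-2|D_ie|^2 .
\]
\end{enumerate}
\end{lemma}

Both results are proved in Appendix~\ref{app:energy}. With $e=f=0$, they show that two synchronously coupled copies of a sampler contract. Hence the stationary law is unique, and the chain converges to it in $W_2$ from any start with finite second moment. For a product potential, $\pi_h$ is the product of the one-dimensional stationary laws.

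\section{Discretization Error and Sampling Bias}\label{sec:error}

\subsection{Estimates from below}
Run the sampler on $ax^2/2$ in one dimension, at stationarity, with blocks indexed by $\mathbb Z$. Let $q_0$ be the node $x_0$ of block $0$. List the earlier nodes backward in time as $q_1,q_2,\dots$. Write
\[
q_j=r_jq_0+\zeta_j,\qquad r_j=\frac{\bE[q_jq_0]}{\bE q_0^2},\qquad\text{and set}\qquad \|f\|_\delta^2=\sum_{j\ge1}\delta e^{-\delta j/160}f_j^2 .
\]

\begin{proposition}[history of the Gaussian chain]\label{prop:history}
The sequence $(q_j)$ is centered Gaussian, with a common variance in $[1/a,2]$. In particular, $\zeta$ is independent of $q_0$. We have $|r_j|\le Ce^{-c\delta j}$, and for all $\tau>0$,
\begin{equation}\label{eq:smallball}
-\log\bP(\|\zeta\|_\delta\le\tau)\le
\begin{cases}C(1+\tau^{-2})&\text{for HMC and UL},\\ C\log^2(2+1/\tau)&\text{for HMC}.\end{cases}
\end{equation}
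\end{proposition}

We put bumps in the cells that contain none of the points $r_jR$. The sampler then retains most of its Gaussian tail.

\begin{proposition}[tail of the sampler]\label{prop:samplertail}
There are an integer $M\asymp1/\delta$ and a dense $\sigma\in\{0,1\}^M$, both independent of $R$, with the following property. If $\varepsilon R\ge C$, the stationary law $\nu_{\sigma,h}$ of the sampler for $v_\sigma$ satisfies
\[
\nu_{\sigma,h}([R-\varepsilon,\infty))\ge\tfrac12\Psi(R)\,\bP(\|\zeta\|_\delta\le c\varepsilon).
\]
\end{proposition}

Appendix~\ref{app:lower} proves these propositions and deduces Theorem~\ref{thm:lower}.

\subsection{Estimates from above}\label{sec:error-upper}
The \emph{exact chain} runs the Hamiltonian flow $\dot y_t=u_t$, $\dot u_t=-\nabla V(y_t)$ for time $T$ in each block, and uses the same $\sfO$ steps and noise as the sampler. We start it from $\pi\otimes\cN(0,I)$, which it preserves. We start the sampler at position $0$ with the same momentum.

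Since $(jh-t)_+=h\sum_{l<j}(j-l)\phi_l(t)$ on $[0,T]$, the exact positions $y_{jh}$ satisfy \eqref{eq:leap} with $\nabla V(y_t)$ in place of $\nabla V(x_l)$. Thus the difference of the two chains satisfies \eqref{eq:diffH} or \eqref{eq:diffU} with
\begin{equation}\label{eq:g}
g_{l,t}=\nabla V(x_l)-\nabla V(y_t)=H_{l,t}(z_l+e_{l,t}).
\end{equation}
Here $H_{l,t}$ is an average of Hessians. The displacement is $e_{l,t}=y_{lh}-y_t$ for HMC and $e_{0,t}=y_0+hu_0/2-y_t$ for UL. Let $\cE_i$ be the energy of the difference after applying $D_i$, and put
\[
\cE_*=\max_i\cE_i,\qquad U_i=|D_iu_0|^2+|D_iu_T|^2,\qquad U_*=\max_iU_i .
\]
A superscript will indicate the block. In the sparse case we set $\chi=0$.

\begin{proposition}[error in one block]\label{prop:block}
Under either set of assumptions in Theorem~\ref{thm:upper},
\begin{equation}\label{eq:block}
\cE_i^+\le\rho\,\cE_i+\frac{1-\rho}6\cE_*+Ch^2\Lambda\,(U_i+\chi^2\alpha U_*).
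\end{equation}
\end{proposition}

\begin{proposition}[sums of momenta]\label{prop:momenta}
We have $\bE U_*\le4S+8\log d$. For every $k\ge1$,
\[
\bE\max_i\sum_{j=0}^{k-1}\rho^{k-1-j}U_i^j\le\frac{4S}{1-\rho}+\frac{16\log d}{1-\eta}.
\]
\end{proposition}

The relaxation time $1/(1-\rho)$ multiplies $S$ but not $\log d$. Appendix~\ref{app:upper} proves both propositions and deduces Theorem~\ref{thm:upper}. Theorem~\ref{thm:query} is proved in Appendix~\ref{app:query}.

\section{Conclusions and Discussions}\label{sec:conclusion}

For large $d$ and under \eqref{eq:param}, the worst-case $\Wi$ bias of HMC has order $h\sqrt{\log d}$ on both the weak and the sparse class. For UL on the sparse class, it has order $(h/\gamma+h^2)\sqrt{\log d}$. Product measures are already worst cases. They also force every sampler to make $\Omega(\sqrt{\log d})$ queries at fixed accuracy.

The lower bounds come from extreme coordinates, and they need a dimension at least exponential in the inverse step size or in the number of queries. They do not bound the $W_2$ bias of a fixed $K$-dimensional marginal from below, so they do not show that the $\sqrt K$ step count of \cite{CCNW26} is optimal. We have also not determined whether the additive powers of $\kappa$ in Theorem~\ref{thm:upper} are sharp, or whether the term $\chi h$ is needed for weakly interacting UL at very large friction.

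\appendix

\section{Proof of the Energy Inequality}\label{app:energy}

\begin{proof}[Proof of Proposition~\ref{prop:energy}]
Put $\Gamma=\int|g|^2\rd\lambda$, so that $\int|g|\,\rd\lambda\le\sqrt{\Lambda\Gamma}$.

\smallskip\noindent\textbf{HMC.}
By \eqref{eq:diffH}, $z_m=z_0-\int g\,\rd\lambda$ and $|z_l-z_0|\le\sqrt{\Lambda\Gamma}$ for every $l$. Expanding the square gives
\[
|z_m|^2\le|z_0|^2-2\int\langle z_l,g_{l,t}\rangle\,\rd\lambda+3\Lambda\Gamma .
\]
Insert \eqref{eq:coercive} and $|z_l|^2\ge\frac12|z_0|^2-\Lambda\Gamma$ to obtain
\[
|z_m|^2\le\rho|z_0|^2+\big(\tfrac14\alpha\Lambda^2+3\Lambda-1\big)\Gamma+2\int F\,\rd\lambda .
\]
The coefficient of $\Gamma$ is negative because $\Lambda=1/40$.

\smallskip\noindent\textbf{UL.}
Let $Z=\Delta_q+b\Delta_p$ and $P=b\Delta_p$. Since $h+\eta b=b$,
\[
Z=z_0+\tfrac{1+\eta}2P,\qquad Z^+=Z-\int g\,\rd\lambda,\qquad P^+=\eta P-\eta b\int_0^hg\,\rd t .
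\]
Convexity of the square and $b-t\ge\eta b$ yield
\[
|P^+|^2\le\eta|P|^2+\frac{\eta^2b^2h}{1-\eta}\int_0^h|g|^2\rd t\le\eta|P|^2+b^2\Gamma .
\]
Using $\Lambda\le hb=(1-\eta)b^2$, we also have
\begin{align*}
|Z^+|^2&\le|Z|^2-2\int\langle z_0,g\rangle\,\rd\lambda+2|P|\sqrt{\Lambda\Gamma}+\Lambda\Gamma\\
&\le|Z|^2-2\int\langle z_0,g\rangle\,\rd\lambda+\tfrac{1-\eta}2|P|^2+3b^2\Gamma .
\end{align*}
Add the two bounds and apply \eqref{eq:coercive}. As $4b^2\le1$,
\[
\cE^+\le\cE-\tfrac{1-\eta}2|P|^2-\tfrac{\alpha\Lambda}4|z_0|^2+2\int F\,\rd\lambda .
\]
The claim follows from $\cE\le2|z_0|^2+3|P|^2$ and $\alpha\Lambda\le(1-\eta)/4$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coercive}]
\textbf{Part (a).} We have the identity
\[
2\langle z,g\rangle=\langle z,Hz\rangle+\langle g,H^{-1}g\rangle-|H^{-1/2}(g-Hz)|^2 .
\]
The last square equals $|H^{1/2}e+H^{-1/2}f|^2\le2|e|^2+2|f|^2/\alpha$.

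\smallskip\noindent\textbf{Part (b).}
We may restrict to the connected component of $i$, where $D=D_i$ is invertible. Let $\Pi_r$ project onto the coordinates at distance $r$ from $i$, and let $H_+=\sum_r\Pi_{r+1}H\Pi_r$. Orthogonality of these projections gives $|H_+|\le1$. By sparsity,
\[
\tilde H\coloneqq DHD^{-1}=H+(e^{-\theta}-1)H_++(e^\theta-1)H_+^\top .
\]
Hence $|\tilde H-H|\le2\sinh\theta\le3\theta$, which proves the first claim. The symmetric part of $\tilde H-H$ has norm at most $2(\cosh\theta-1)\le2\theta^2$.

Put $y=D(z+e)$ and $Q=\langle y,Hy\rangle$. Then $Dg=\tilde Hy$, $Q\ge\alpha|y|^2$, and $|Hy|^2\le Q$. Since $\theta=\sqrt\alpha/100$, we get $\langle y,Dg\rangle\ge0.99\,Q$ and $|Dg|\le1.03\sqrt Q$. Therefore
\[
\langle y,Dg\rangle\ge\tfrac\alpha4|y|^2+\tfrac23|Dg|^2 .
\]
Conclude with $|y|^2\ge\frac12|Dz|^2-|De|^2$ and $\langle De,Dg\rangle\le\frac16|Dg|^2+\frac32|De|^2$.
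\end{proof}

\section{Lower Bound on the Sampling Bias}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
The function $w_\sigma$ vanishes on $(-\infty,R/2]$, so the normalizing constant of $\nu_\sigma$ is at least half that of the Gaussian. On $[3R/4,\infty)$,
\[
w_\sigma=\frac{L^2}{20}\sum_k\sigma_k\ge\frac{LR}{320}=4\varepsilon R .
\]
Thus $\nu_\sigma([R-2\varepsilon,\infty))\le2e^{-4\varepsilon R}\Psi(R-2\varepsilon)$. The Mills ratio bound gives $-\Psi'(t)/\Psi(t)\le at+1/t\le R$ on $[3R/4,R]$. Hence $\Psi(R-2\varepsilon)\le e^{2\varepsilon R}\Psi(R)$.
\end{proof}

In the rest of this appendix $\alpha=1/2$, so $\rho=1-\Lambda/16$. For $j\geq1$, the node $q_j$ lies in block $-k(j)$, where $k(j)=\lceil j/m\rceil$ for HMC and $k(j)=j$ for UL. In both cases
\begin{equation}\label{eq:rhoj}
\rho^{k(j)-1}\le Ce^{-\delta j/160}.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:history}]
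\textbf{Stationary laws.}
For the quadratic potential, all updates are linear and the deterministic ones preserve area. A leap-frog step conserves $a(1-ah^2/4)q^2+p^2$. So at every step of stationary HMC, position and momentum are independent centered Gaussians with variances $1/(a(1-ah^2/4))$ and $1$.

The map $\sfA_{h/2}\sfB_h\sfA_{h/2}$ conserves $ax^2+(1-ah^2/4)p^2$. So at the start of a stationary UL block, $x$ and $p$ are independent centered Gaussians with variances $1/a-h^2/4$ and $1$. The node $x+hp/2$ has variance $1/a$. This proves the first claim.

\smallskip\noindent\textbf{Decay of correlations.}
Condition on the chain up to the start of block $-k(j)+1$; for HMC, do not include the fresh momentum of that block. This determines $q_j$. By linearity, the conditional mean of $q_0$ is obtained by running $k(j)-1$ blocks without noise. Proposition~\ref{prop:energy}, with $g=az$ and $F=0$, bounds its second moment by $C\rho^{k(j)-1}$. Cauchy--Schwarz and \eqref{eq:rhoj} give $|r_j|\le Ce^{-c\delta j}$.

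\smallskip\noindent\textbf{Increments.}
We claim that
\begin{equation}\label{eq:incr}
\bE(q_j-q_{j'})^2\le C\delta|j-j'| .
\end{equation}
For HMC, each step has $L^2$ norm at most $Ch$. The left side is then at most $C\min\{1,h|j-j'|\}^2$, which suffices.

For UL, let $X_k$ be the node of block $k$, and let $P_k$ be the momentum just after its $\sfB_h$ step. Put $A_k=\bE[X_0X_k]$ and $B_k=\bE[X_0P_k]$. Then $B_0=-h/2$, and for $k\ge0$,
\[
A_{k+1}-A_k=\tfrac h2(1+\eta)B_k,\qquad B_{k+1}=\eta B_k-ahA_{k+1}.
\]
Since $|aA_k|\le1$, induction gives $|B_k|\le b$. Hence $|A_{k+1}-A_k|\le hb=\delta$, and \eqref{eq:incr} follows by stationarity.

\smallskip\noindent\textbf{Small balls.}
Work in the Hilbert space with norm $\|\cdot\|_\delta$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the covariance of $\zeta$. Then $\|\zeta\|_\delta^2$ has the law of $\sum_i\mu_i\xi_i^2$, with $\xi_i$ independent standard Gaussians. The covariance of $\zeta$ is dominated by that of $q=(q_j)_{j\ge1}$. Therefore $\sum_i\mu_i\le C$, and for each subspace $E$ of dimension at most $k$,
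\begin{equation}\label{eq:pca}
\sum_{i>k}\mu_i\le\bE\inf_{f\in E}\|q-f\|_\delta^2 .
\end{equation}

Let $t_j=e^{-\delta j/320}$. Sort the indices $j$ into $k$ classes according to which interval $((i-1)/k,i/k]$ contains $t_j$. Let $E$ consist of the sequences that are constant on classes. If $j'$ is the first index in the class of $j$, then
\[
\delta(j-j')/320=\log(t_{j'}/t_j)\le1/(kt_j).
\]
By \eqref{eq:incr} and \eqref{eq:pca}, $\sum_{i>k}\mu_i\le(C/k)\sum_j\delta t_j\le C/k$. Monotonicity then gives $\mu_i\le C/i^2$.

Take $k=\lceil C\tau^{-2}\rceil$ with $C$ large. By Markov's inequality, $\sum_{i>k}\mu_i\xi_i^2\le\tau^2/2$ with probability at least $1/2$. The independent event that $|\xi_i|\le i/k$ for all $i\le k$ implies $\sum_{i\le k}\mu_i\xi_i^2\le\tau^2/2$. It has probability at least $\prod_{i\le k}i/(3k)\ge(3e)^{-k}$. This proves the first bound in \eqref{eq:smallball}.

For HMC, the nodes in the last $k$ blocks are linear functions of one position and $k$ momenta. So \eqref{eq:pca} gives $\sum_{i>k+1}\mu_i\le Ce^{-ck}$. Take $k=\lceil C\log(2+1/\tau)\rceil$, treat the tail as before, and require $|\xi_i|\le c\min\{\tau,1\}$ for $i\le k+1$. This proves the second bound.
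\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:samplertail}]
By Proposition~\ref{prop:history}, at most $C/\delta$ indices satisfy $r_j>1/2$. Take $M=2\lceil C/\delta\rceil$. Set $\sigma_k=1$ exactly when cell $k$ contains none of the points $r_jR$. Then $\sigma$ is dense and does not depend on $R$. Also $w_\sigma'(r_jR)=0$ for every $j$, so
\begin{equation}\label{eq:miss}
|w_\sigma'(q_j)|\le\tfrac14|q_j-r_jR| .
\end{equation}

Start the sampler for $v_\sigma$ at block $-K$, from the state of the Gaussian chain, and give it the same noise. Let $\tilde q_K$ be its output in block $0$. At the node $q_j$, with node difference $z$, the gradient difference is
\[
v_\sigma'(q_j+z)-aq_j=Hz+w_\sigma'(q_j)\qquad\text{for some }H\in[1/2,1].
\]
By Lemma~\ref{lem:coercive}(a), inequality \eqref{eq:coercive} holds with $F=2w_\sigma'(q_j)^2$. Iterate Proposition~\ref{prop:energy}, recalling that each node has mass at most $\delta$. With \eqref{eq:rhoj} and \eqref{eq:miss}, this gives
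\[
|\tilde q_K-q_0|\le C\|q-Rr\|_\delta\le C_1\big(|q_0-R|+\|\zeta\|_\delta\big)
\]
for a universal $C_1\ge1$ and every $K$. Here we used $\|r\|_\delta\le C$.

Let $\tau=\varepsilon/(2C_1)$. If $R\le q_0\le R+\tau$ and $\|\zeta\|_\delta\le\tau$, then $\tilde q_K\ge R-\varepsilon$. These two events are independent. Since the variance of $q_0$ lies in $[1/a,2]$,
\[
\bP(R\le q_0\le R+\tau)\ge(1-e^{-\tau R/2})\,\bP(q_0\ge R)\ge\tfrac12\Psi(R)
\]
once $\tau R\ge2$. As $K\to\infty$, the law of $\tilde q_K$ converges to $\nu_{\sigma,h}$. The lower bound passes to the limit because $[R-\varepsilon,\infty)$ is closed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $M$ and $\sigma$ from Proposition~\ref{prop:samplertail}, and recall that $\varepsilon R=R^2/(5120M)$. By continuity, we can choose $R$ such that
\[
d\,\Psi(R)=e^{\varepsilon R}.
\]
The hypothesis makes $d$ large. Hence $R\asymp\sqrt{\log d}$, $\varepsilon\asymp\delta\sqrt{\log d}$, and $\varepsilon R\asymp\delta\log d$. We claim that
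\begin{equation}\label{eq:win}
\bP(\|\zeta\|_\delta\le c\varepsilon)\ge8e^{-\varepsilon R}.
\end{equation}
Write $\log d=A\delta^{-3/2}$. Then $\varepsilon R\ge cA\delta^{-1/2}$, while the first bound in \eqref{eq:smallball} is at most $C(1+A^{-1}\delta^{-1/2})$. This proves \eqref{eq:win} for large $A$. For HMC we have $\varepsilon\ge ch$, so the second bound in \eqref{eq:smallball} is at most $C\log^2(1/h)$. Thus \eqref{eq:win} also holds when $h\log d\ge C\log^2(1/h)$. In both cases $\varepsilon R$ is large enough for Proposition~\ref{prop:samplertail}.

That proposition, Lemma~\ref{lem:tail} and \eqref{eq:win} give
\[
d\,\nu_{\sigma,h}([R-\varepsilon,\infty))\ge4,\qquad d\,\nu_\sigma([R-2\varepsilon,\infty))\le2e^{-\varepsilon R}\le\tfrac14 .
\]
Set $v=v_\sigma$, and let $(X,Y)$ be any coupling of $\pi_h=\nu_{\sigma,h}^{\otimes d}$ and $\pi=\nu_\sigma^{\otimes d}$. Each of the events $\max_iX^{(i)}\ge R-\varepsilon$ and $\max_iY^{(i)}<R-2\varepsilon$ has probability at least $3/4$. On their intersection, $|X-Y|_{\ell^\infty}\ge\varepsilon$. Hence $\Wi(\pi_h,\pi)\ge\varepsilon/\sqrt2$. The derivative bounds follow from $L\asymp\delta\sqrt{\log d}$.
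\end{proof}

\section{Upper Bounds on the Sampling Bias}\label{app:upper}

We use the following bound from \cite{CCNW24}, restated as Lemma E.2 of \cite{CCNW26}:
\begin{equation}\label{eq:grad}
\bE_\pi|\nabla V|_{\ell^\infty}^2\le C\log(2d).
\end{equation}
To see it, translate coordinate $i$ by $-s$ and use $\partial_{ii}V\le1$. This gives $\bE_\pi e^{s\partial_iV}\le e^{s^2/2}$, so each $\partial_iV$ is sub-Gaussian.

\begin{proof}[Proof of Proposition~\ref{prop:block}]
In any seminorm, $\|e_{l,t}\|\le2h\sup_s\|u_s\|$. Moreover $\ddot u_t=-\nabla^2V(y_t)u_t$, and comparison with the linear interpolant gives
\begin{equation}\label{eq:interp}
\sup_t\|u_t\|\le\max\{\|u_0\|,\|u_T\|\}+\frac{T^2}8\sup_t\|\ddot u_t\|,\qquad T\le\frac12 .
\end{equation}
The relations \eqref{eq:diffH} and \eqref{eq:diffU} have scalar coefficients, so they remain true after applying $D_i$.

\smallskip\noindent\textbf{Sparse interactions.}
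Lemma~\ref{lem:coercive}(b) gives $|D_i\ddot u_t|\le2|D_iu_t|$. By \eqref{eq:interp}, $|D_ie_{l,t}|^2\le Ch^2U_i$. The same lemma and \eqref{eq:g} give \eqref{eq:coercive} with $F=Ch^2U_i$. Proposition~\ref{prop:energy} now implies \eqref{eq:block}.

\smallskip\noindent\textbf{Weak interactions.}
The Hessian has $\ell^\infty$ operator norm at most $21/20$, and $|\ddot u^{(i)}|\le|u^{(i)}|+\chi\alpha|u|_{\ell^\infty}$. Apply \eqref{eq:interp} first to the $\ell^\infty$ norm and then to coordinate $i$. This gives
\[
|e_{l,t}|_{\ell^\infty}^2\le Ch^2U_*,\qquad|e_{l,t}^{(i)}|^2\le Ch^2(U_i+\chi^2\alpha^2U_*).
\]
We also have $|z_l|_{\ell^\infty}^2\le2\cE_*+Ch^2U_*$. For UL this is immediate. For HMC it follows from
\[
\max_l|z_l|_{\ell^\infty}\le|z_0|_{\ell^\infty}+\tfrac1{40}\cdot\tfrac{21}{20}\Big(\max_l|z_l|_{\ell^\infty}+\sup_{l,t}|e_{l,t}|_{\ell^\infty}\Big).
\]
Coordinate $i$ of \eqref{eq:g} reads $g^{(i)}=H_{ii}(z^{(i)}+e^{(i)})+f$, where $\alpha\le H_{ii}\le1$ and $|f|\le\chi\alpha|z+e|_{\ell^\infty}$. Lemma~\ref{lem:coercive}(a) gives \eqref{eq:coercive} in that coordinate with
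\[
F=4\chi^2\alpha\,\cE_*+Ch^2(U_i+\chi^2\alpha U_*).
\]
Apply Proposition~\ref{prop:energy}, and note that $8\chi^2\alpha\Lambda=64\chi^2(1-\rho)\le(1-\rho)/6$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:momenta}]
Let $\xi\sim\cN(0,I)$ and $0\le\omega\le1$. Since $|D_i|\le1$,
\begin{equation}\label{eq:mgf}
\bE\exp(\omega|D_i\xi|^2/4)\le\exp(\omega S/2).
\end{equation}
Jensen's inequality gives $\bE\max_i|D_i\xi|^2\le2S+4\log d$. This proves the first claim, because $u_0$ and $u_T$ are standard Gaussians.

Let $\mathcal O$ be the Markov operator of the $\sfO$ step. Nelson's hypercontractivity theorem \cite{Nelson} states that it is a contraction from $L^{1+\eta}$ to $L^{1+1/\eta}$ of the standard Gaussian measure. For $\eta=0$ this is the trivial bound from $L^1$ to $L^\infty$. Put $s=4/(1-\eta)\ge2(1+\eta)/(1-\eta)$. For functions $A,B$ of the momentum, two applications of H\"older's inequality give
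\begin{equation}\label{eq:hyper}
\|A\,\mathcal O(Bf)\|_2\le\|A\|_s\|B\|_s\|f\|_2 .
\end{equation}
This holds at each fixed position, and hence in $L^2(\pi\otimes\cN(0,I))$. The Hamiltonian flow acts on that space as an isometry $\mathcal H$. For nonnegative functions $A_j$ of the momentum, the Markov property and \eqref{eq:hyper} yield
\[
\bE\prod_{j<k}A_j(u_0^j)A_j(u_T^j)=\big\langle A_0,\mathcal H(A_0\mathcal OA_1)\mathcal H\cdots(A_{k-2}\mathcal OA_{k-1})\mathcal HA_{k-1}\big\rangle\le\prod_{j<k}\|A_j\|_s^2 .
\]
Choose $A_j(p)=\exp(\rho^{k-1-j}|D_ip|^2/(4s))$, and let $Q_i=\sum_{j<k}\rho^{k-1-j}U_i^j$. By \eqref{eq:mgf},
\[
\bE\exp\Big(\frac{Q_i}{4s}\Big)\le\exp\Big(\frac S{s(1-\rho)}\Big).
\]
Sum over $i$ and apply Jensen's inequality to get $\bE\max_iQ_i\le4S/(1-\rho)+4s\log d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Taking the maximum over $i$ in \eqref{eq:block} gives
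\begin{equation}\label{eq:onestep}
\bE\cE_*^+\le(1-\alpha\Lambda/16)\,\bE\cE_*+Ch^2\Lambda(S+\log d).
\end{equation}
In particular, $E_\infty=\limsup_k\bE\cE_*^k$ is finite. Now iterate \eqref{eq:block} for each $i$ separately, and only then take the maximum and the expectation. Proposition~\ref{prop:momenta} yields
\[
E_\infty\le\frac16E_\infty+Ch^2\Lambda\Big(\frac S{1-\rho}+\frac{\log d}{1-\eta}+\frac{\chi^2\alpha(S+\log d)}{1-\rho}\Big).
\]
For both samplers, $\Lambda/(1-\rho)=8\kappa$ and $h^2\Lambda/(1-\eta)\le\delta^2$. Therefore
\[
E_\infty\le C(\delta^2+\chi^2h^2)\log d+Ch^2\kappa S .
\]

Since $|z^{(i)}|\le|D_iz|$, we have $|z_0|_{\ell^\infty}^2\le2\cE_*$. The law of the node $x_0$ converges to $\pi_h$ in $W_2$. For HMC, $z_0=x_0-y_0$ with $y_0\sim\pi$, so $\Wi(\pi_h,\pi)\le\sqrt{2E_\infty}$. For UL,
\[
x_0-y_{h/2}=z_0+\int_0^{h/2}(h/2-t)\nabla V(y_t)\,\rd t,\qquad y_t\sim\pi .
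\]
By \eqref{eq:grad}, the integral adds at most $Ch^2\sqrt{\log(2d)}\le C\delta\sqrt{\log(2d)}$. Substituting $S=1$ or \eqref{eq:S} completes the proof.
\end{proof}

\section{Query Complexity Bounds}\label{app:query}

\begin{proof}[Proof of Theorem~\ref{thm:query}(a)]
\textbf{Parameters.} Let
\[
M=2N,\qquad J=\lceil N\log_2(dM+1)\rceil+4,\qquad B=\lfloor d/J\rfloor .
\]
Fix $J$ disjoint groups of $B$ coordinates, and define $R$ by
\begin{equation}\label{eq:R}
B\,2^{-M}\Psi(R)=J .
\end{equation}
If the constant $c$ in $1\le N\le c\sqrt{\log d}$ is small, then $d$ is large, $J\le\log^2d$, and $\sqrt{\log d}\le R\le2\sqrt{\log d}$. By \eqref{eq:eps}, $\varepsilon R\ge\sqrt{\log d}/(10240c)$. Decreasing $c$ if necessary, we obtain
\begin{equation}\label{eq:small}
2J^22^Me^{-2\varepsilon R}\le1/8 .
\end{equation}

Draw $\sigma^1,\dots,\sigma^d$ independently and uniformly from $\{0,1\}^M$, and let $V(x)=\sum_iv_{\sigma^i}(x^{(i)})$. Given $V$, draw $(X,Y)$ from an optimal $\Wi$ coupling of $\mu_V$ and $\pi$. Call a coordinate $i$ dense if $\sigma^i$ is dense.

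\smallskip\noindent\textbf{The target.}
The pairs $(\sigma^i,Y^{(i)})$ are independent. Considering only $\sigma^i=0$ shows that $\bP(Y^{(i)}\ge R)\ge2^{-M}\Psi(R)$. By \eqref{eq:R}, the following fails with probability at most $Je^{-J}\le1/8$:
\begin{equation}\label{eq:ev1}
\text{every group contains a coordinate $j$ with }Y^{(j)}\ge R .
\end{equation}
By Lemma~\ref{lem:tail}, \eqref{eq:R} and \eqref{eq:small}, the following fails with probability at most $2JBe^{-2\varepsilon R}\Psi(R)\le1/8$:
\begin{equation}\label{eq:ev2}
\text{every dense coordinate $i$ in a group has }Y^{(i)}<R-2\varepsilon .
\end{equation}

\smallskip\noindent\textbf{The algorithm.}
The \emph{leader} of a group is its first coordinate at which $X$ is largest. We claim that, with probability at least $15/16$,
\begin{equation}\label{eq:ev3}
\text{some leader is dense.}
\end{equation}
By \eqref{eq:family}, the value and all derivatives of $V$ at $x$ are determined by two pieces of data. The first lists, for each $i$, the bit of $\sigma^i$ for the cell containing $x^{(i)}$, if there is such a cell. The second is one integer in $\{0,\dots,dM\}$: the number of pairs $(i,k)$ such that $\sigma_k^i=1$ and cell $k$ lies entirely to the left of $x^{(i)}$.

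Fix the algorithm's randomness and a sequence $s\in\{0,\dots,dM\}^N$. Simulate the algorithm using the true bits, but with $s$ in place of the true integers. If the algorithm becomes undefined or exceeds its budget, stop and output $0$. The simulation is a decision tree that reads at most $N$ bits of each $\sigma^i$. Given the bits it has read, its $J$ leaders are fixed and the unread bits are independent and uniform. Each leader has at least $N$ unread bits, and is dense if at least $N/2=M/4$ of them equal $1$. So the probability that no leader of the simulation is dense is at most $2^{-J}$.

The true run agrees with the simulation for some $s$. A union bound shows that \eqref{eq:ev3} fails with probability at most $(dM+1)^N2^{-J}\le1/16$.

\smallskip\noindent\textbf{Conclusion.}
With probability at least $1/2$, all of \eqref{eq:ev1}--\eqref{eq:ev3} hold. Then some group has a leader $i$ and a coordinate $j$ with $X^{(i)}\ge X^{(j)}$ and $Y^{(j)}-Y^{(i)}>2\varepsilon$. This forces $|X-Y|_{\ell^\infty}>\varepsilon$. Hence the average of $\Wi(\mu_V,\pi)^2$ over $V$ is at least $\varepsilon^2/2$. Finally, $\varepsilon\ge\sqrt{\log d}/(10240N)$.
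\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}(b)]
The exact HMC chain does not depend on $m$, so \eqref{eq:onestep} holds with a different step size in each iteration. Let $\varrho=1-\alpha/640$. In iteration $k\ge1$, use $m_k=\lceil\varrho^{-k/4}\rceil$ steps of size $1/(\sqrt{20}\,m_k)$. Then
\begin{equation}\label{eq:sched}
\bE\cE_*^k\le\varrho\,\bE\cE_*^{k-1}+C\varrho^{k/2}(S+\log d).
\end{equation}

Initially $\cE_*^0=\max_i|D_iY|^2$ with $Y\sim\pi$. Since $\nabla V(0)=0$, we have $\nabla V(Y)=HY$ for an averaged Hessian $H$. In the sparse case, Lemma~\ref{lem:coercive}(b) gives
\[
\tfrac\alpha8|D_iY|\le|D_i\nabla V(Y)|\le\sqrt S\,|\nabla V(Y)|_{\ell^\infty}.
\]
In the weak case, diagonal dominance gives $(1-\chi)\alpha|Y|_{\ell^\infty}\le|\nabla V(Y)|_{\ell^\infty}$. In both cases \eqref{eq:grad} implies $\bE\cE_*^0\le C''\log(2d)$.

Summing \eqref{eq:sched} shows that the $\Wi$ error after $K$ iterations is at most $C''\varrho^{K/4}\sqrt{\log(2d)}$. These iterations use $\sum_{k\le K}m_k\le C''\varrho^{-K/4}$ gradients. Take the largest $K\ge0$ that fits within the budget. Then $N\le C''\varrho^{-(K+1)/4}$, which gives the claim.
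\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:query}(c)]
A gradient query returns $v_i'(x^{(i)})$ for all $i$. We may therefore run independent one-dimensional algorithms in parallel. We describe one, for a factor $v$ with law $\nu$. It is a rejection sampler with Poisson thinning, as in \cite{BeR}; see \cite{CCRZ} for rejection methods of this kind in log-concave sampling.

\smallskip\noindent\textbf{The algorithm.}
Let $A=\lfloor N/20\rfloor\ge1$, and query $v'$ at the integers in $[-A,A]$. Define $\hat v$ on this interval by $\hat v(0)=0$ and $\hat v'(t)=v'([t])$, where $[t]$ rounds toward zero. Put $f=|v'-\hat v'|\le1$. By convexity, $v(x)-\hat v(x)$ is the integral of $f$ over the segment between $0$ and $x$. In particular,
\begin{equation}\label{eq:env}
x^2/4-|x|\le\hat v(x)\le x^2/2 .
\end{equation}
In each round, draw $x$ with density proportional to $e^{-\hat v}$ on $[-A,A]$. Draw a unit-rate Poisson process on the segment between $0$ and $x$. Query $v'$ at each of its points $t$, and mark that point independently with probability $f(t)$. Accept $x$ if no point is marked. This has probability $e^{-(v-\hat v)(x)}$, so the accepted point has law $\nu_A=\nu(\,\cdot\mid[-A,A])$. If the budget of $N$ queries runs out, output $0$.

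\smallskip\noindent\textbf{The budget.}
By \eqref{eq:env}, a round succeeds with probability at least $c$, and its number $Q$ of queries satisfies $\bE e^Q\le C$. The total number of queries in rejected rounds therefore has an exponential tail with universal constants. It is independent of the accepted point. Given that point, the last round uses a Poisson number of queries with mean at most $A$. Hence, conditionally on any accepted point, the budget runs out with probability at most $\tau=Ce^{-cN}$. The hypothesis on $N$ ensures $\tau\le1/2$.

\smallskip\noindent\textbf{The error.}
Let $\hat\nu$ be the output law. For $t,s\ge0$ we have $v(t+s)\ge v(t)+s^2/4$. So the hazard rate of $\nu_A$ on $[0,A)$ is at least $(\int_0^\infty e^{-s^2/4}\rd s)^{-1}\ge1/2$. Thus, for all $t\ge0$,
\[
\nu_A((t+4\tau,\infty))\le(1-\tau)\,\nu_A((t,\infty))\le\hat\nu((t,\infty))\le\nu_A((t,\infty)).
\]
The same holds for the left tails. In the quantile coupling of $\hat\nu$ and $\nu_A$, the positive parts therefore differ by at most $4\tau$, and so do the negative parts. Resampling a draw from $\nu$ when it falls outside $[-A,A]$ gives $W_2(\nu_A,\nu)^2\le Ce^{-A^2/8}$. Taking products of these couplings,
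\[
\Wi(\mu_V,\pi)\le8\tau+C\sqrt d\,e^{-A^2/16}\le Ce^{-cN}
\]
when $N\ge C\sqrt{\log(2d)}$.
\end{proof}

\end{document}
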